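# Globally exact penalties for variational inequalities with regular convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** De André and Silva rewrote the KKT system of a variational inequality as an equation $W_c(x)=0$ in the primal variables. For general convex constraints, they proved exactness on bounded sets, above an unknown threshold for $c$, assuming linear independence of the active gradients (LICQ) in the whole space. We give a closed formula $\tau(x)$ for a threshold that is valid at the point $x$. Suppose that the constraints are convex and satisfy LICQ on the feasible set, and use a regularized multiplier estimate. Then, for every continuous operator and every $c_{\min}>0$, the choice $c=c_{\min}+\tau(x)$ gives a penalty whose zeros in $\mathbb R^n$ are exactly the solutions. We also study the original penalty with a large constant parameter, assuming convex constraints and LICQ only at the solutions. It is globally exact if the operator is strongly monotone, or if it is monotone and the feasible set is compact. Monotonicity and solvability, which suffice for complementarity problems, do not suffice for two linear constraints.

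**Keywords** Variational inequality · Exact penalty · Global exactness · Monotone operator · Semismooth reformulation

## 1 Introduction

We study the variational inequality problem

$$\text{find } x\in X \text{ such that } \langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in X, \tag{VIP}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and

$$X=\{x \mid g_i(x)\le 0,\ i\in\mathcal I;\ \ g_i(x)=0,\ i\in\mathcal E\}$$

is nonempty. Here $g:\mathbb R^n\to\mathbb R^m$ is $C^1$, and $\mathcal I,\mathcal E$ partition $\{1,\dots,m\}$. We call the constraints *convex* if $g_i$ is convex for $i\in\mathcal I$ and affine for $i\in\mathcal E$.

One way to remove the constraints is to insert a multiplier estimate, computed from $x$, into an augmented Lagrangian. Fletcher introduced this idea in 1970 for optimization with equality constraints [10]. In 1979, Glad and Polak gave a least-squares estimate for inequalities, with a test for increasing the penalty parameter [11]. Di Pillo and Grippo developed the corresponding exactness theory in 1985 and 1989 [5, 6]. In 1992, Lucidi regularized the estimate by the constraint violation, so that the linear independence constraint qualification (LICQ) is needed only at feasible points [13].

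In 2010, de André and Silva carried the construction over to (VIP) with convex inequalities [4]. They obtained a map $W_c:\mathbb R^n\to\mathbb R^n$ that requires one linear system and no derivative of $F$, and they proved two exactness theorems.

- If LICQ holds in all of $\mathbb R^n$, then any *bounded* sequence of zeros of $W_{c_k}$, with $c_k\to\infty$, eventually consists of solutions [4, Theorem 3.5].
- For nonlinear complementarity problems, boundedness can be dropped if $F$ is monotone and a solution exists, or if $\langle F(x),x\rangle$ is bounded below [4, Theorem 4.1].

In 2013, Andreani, Fukuda and Silva extended $W_c$ to nonlinear programs with equalities and inequalities, and analyzed a Gauss–Newton method based on it [2]. There too, exactness rests on boundedness and on a sufficiently large parameter. For related penalties in optimization, Dolgopolik characterized exactness in the sense of global minimizers [7]. Estrin et al. computed thresholds for Fletcher's penalty at a given solution, noting that infeasible stationary points may remain [8].

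Reformulations without spurious zeros are known outside this family. The natural residual requires a projection onto $X$ [9]. The constructions of Taji and Fukushima [14] and of Allibhoy and Cortés [1] require an inequality constrained quadratic program. Closest to our aim, Karafyllis and Krstic used a Lyapunov design in 2017 to build, for regular nonlinear programs, an explicit vector field on $\mathbb R^n$ whose equilibria are the KKT points [12]. Thus the existence of some explicit map with the correct zeros is already known in optimization. Our question is when $W_c$ itself has this property.

We give two answers. The first, Theorem 3.6, lets $c$ depend on $x$ through a closed formula. For convex constraints with LICQ on $X$, and with a regularized estimate, the penalty is then exact in the whole space for every continuous $F$. There is no boundedness, monotonicity or coercivity assumption, and no unknown constant. Convexity can be weakened to the absence of infeasible stationary points of the squared violation.

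The second answer, Theorem 4.4, keeps $c$ constant and applies to the unmodified penalty of [4]. It gives global exactness for general convex constraints, with LICQ only at the solutions, under monotonicity, growth or coercivity conditions. These conditions ask for more than those of [4, Theorem 4.1], and we show that the hypotheses of that theorem are insufficient for general constraints.

Section 2 defines the penalty. Section 3 derives the threshold and the main theorem. Section 4 treats constant parameters. Section 5 shows that the variable parameter preserves the fast local convergence of Newton's method at regular solutions.

## 2 Setting up the penalty

Vectors carry the Euclidean norm and matrices the Frobenius norm. A prime denotes transposition. For $u\in\mathbb R^m$, let $[u]_i=\max\{u_i,0\}$ if $i\in\mathcal I$, and $[u]_i=u_i$ if $i\in\mathcal E$. Omitting the argument $x$ when it is clear, we write

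$$A\stackrel{\rm def}{=}Jg(x),\qquad G\stackrel{\rm def}{=}\operatorname{diag}g(x),\qquad p\stackrel{\rm def}{=}[g(x)],\qquad v\stackrel{\rm def}{=}\|p\|,\qquad h\stackrel{\rm def}{=}A'p,$$

where $Jg$ is the Jacobian of $g$. Thus $v$ measures the constraint violation, $h$ is the gradient of $v^2/2$, and $\langle p,g\rangle=v^2$. We say that LICQ holds at $x$, feasible or not, if the gradients of the constraints with $g_i(x)=0$ are linearly independent.

**Definition 2.1** We call $(x,\mu)$ a *KKT pair*, and $x$ a *KKT point*, if

$$F(x)+Jg(x)'\mu=0,\qquad x\in X,\qquad \mu=[\mu],\qquad \mu_ig_i(x)=0\ \text{ for all } i.$$

A solution of (VIP) at which LICQ holds is a KKT point. For convex constraints, every KKT point solves (VIP) [9, Proposition 1.3.4]. In the convex case $v$ is also a convex function, and

$$\langle A'u,x-y\rangle\ge\langle u,g(x)-g(y)\rangle\ge\langle u,g(x)\rangle\qquad\text{whenever } u=[u],\ y\in X. \tag{1}$$

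Fix $\zeta>0$ and $\eta\ge0$, and set

$$\beta\stackrel{\rm def}{=}\zeta^2+\eta,\qquad D\stackrel{\rm def}{=}\zeta^2G^2+\eta v^2\,\mathrm{Id},\qquad N\stackrel{\rm def}{=}AA'+D.$$

The multiplier estimate $\lambda=\lambda(x)$ is a solution of the linear least-squares problem

$$\min_{\lambda\in\mathbb R^m}\ \|F+A'\lambda\|^2+\lambda'D\lambda. \tag{2}$$

If there are several solutions, any one may be used. With $r\stackrel{\rm def}{=}F+A'\lambda$, the normal equations are

$$N\lambda=-AF,\qquad\text{equivalently}\qquad Ar=-D\lambda. \tag{3}$$

For $c>0$, define $\mu\stackrel{\rm def}{=}[\lambda+cg]$, $a\stackrel{\rm def}{=}(\mu-\lambda)/c$, and

$$W_c(x)\stackrel{\rm def}{=}F+A'\mu=r+cA'a. \tag{4}$$

For $\eta=0$ this is the penalty of [4], with equalities treated as in [2]. A positive $\eta$ gives a regularization of the kind introduced in [13].

We have $a_i=\max\{g_i,-\lambda_i/c\}$ for $i\in\mathcal I$ and $a_i=g_i$ for $i\in\mathcal E$. Hence $(x,\lambda)$ is a KKT pair if, and only if, $r=0$ and $a=0$. Moreover,

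$$|\mu_i-cp_i|\le|\lambda_i|,\qquad |a_i-p_i|\le|\lambda_i|/c,\qquad a_ip_i\ge p_i^2\qquad\text{for all } i. \tag{5}$$

The following facts are standard; compare [4, 11, 13].

**Proposition 2.2**

1. *If $\eta>0$ and $x\notin X$, then $N(x)$ is positive definite. In all other cases, $N(x)$ is positive definite if, and only if, LICQ holds at $x$.*
2. *If $(x,\bar\lambda)$ is a KKT pair and LICQ holds at $x$, then $\lambda(x)=\bar\lambda$ and $W_c(x)=0$ for all $c>0$.*

*Proof* We have $u'Nu=0$ exactly when $A'u=0$ and $u$ is supported on $\{i\mid D_{ii}=0\}$. This set is empty if $\eta v>0$, and equals $\{i\mid g_i(x)=0\}$ otherwise. This proves the first claim. For the second, $\bar\lambda$ gives the value zero in (2), so it is the unique minimizer. Then $r=0$ and $a=0$. □

## 3 Global exactness results

As in [4–6], our starting point is (3). Those works use it to prove that a certain matrix is nonsingular near a feasible point. We use it to estimate the inner product of the two terms in (4), which gives an inequality valid everywhere.

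**Lemma 3.1** *For all $x\in\mathbb R^n$ and $c>0$,*

$$\|W_c(x)\|^2\ \ge\ \|r\|^2+c^2\,a'Na-\beta c^2v^4-2\beta c\,v^3\|\lambda\|. \tag{6}$$

*Proof* Let $B=\{i\mid a_i=g_i=p_i\}$, which contains $\mathcal E$. If $i\notin B$, then either $a_i=-\lambda_i/c$, or $a_i=g_i<0$ and $\lambda_i\ge-ca_i$. In both cases $\lambda_ia_i\le-ca_i^2$. If $i\in B$, then $D_{ii}\le\beta v^2$. Also, $\sum_{i\in B}a_i^2\le v^2$. Therefore (3) gives

$$\langle r,A'a\rangle=-\sum_{i=1}^mD_{ii}\lambda_ia_i\ \ge\ c\sum_{i\notin B}D_{ii}a_i^2-\beta v^3\|\lambda\|.$$

Expanding $\|r+cA'a\|^2$ and discarding a nonnegative term, we obtain

$$\|W_c(x)\|^2\ge\|r\|^2+c^2\Big(\|A'a\|^2+\sum_{i\notin B}D_{ii}a_i^2\Big)-2\beta c\,v^3\|\lambda\|.$$

The expression in parentheses equals $a'Na-\sum_{i\in B}D_{ii}a_i^2$, which is at least $a'Na-\beta v^4$. □

The negative terms in (6) vanish on $X$. Consequently, feasible zeros need neither a large parameter nor a constraint qualification.

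**Proposition 3.2** *If $x\in X$, $c>0$ and $W_c(x)=0$, then $(x,\mu)$ is a KKT pair.*

*Proof* By (6), $r=0$, so $D\lambda=0$ by (3). If $g_i(x)<0$, it follows that $\lambda_i=0$, and hence $\mu_i=0$. The remaining conditions are immediate from (4). □

To deal with infeasible points, let

$$\Omega\stackrel{\rm def}{=}\{x\mid N(x)\text{ is nonsingular, and either } x\in X \text{ or } h(x)\ne0\}.$$

For $x\in\Omega\setminus X$, define

$$\tau(x)\stackrel{\rm def}{=}8\beta\,\frac{p'N^{-1}p}{\|h\|}\,\big(\|F\|+\|A\|\,\|\lambda\|\big),\qquad \kappa(x)\stackrel{\rm def}{=}\max\Big\{\|N^{-1}\|^{1/2},\frac{v}{\|h\|}\Big\}. \tag{7}$$

For $x\in\Omega\cap X$, set $\tau(x)=0$ and $\kappa(x)=\|N^{-1}\|^{1/2}$. Evaluating $\tau$ requires one more solve with the matrix already factored in (3).

**Proposition 3.3** *Let $x\in\Omega$, $c>0$ and $c\ge\tau(x)$. Then*

$$\|r\|\le\|W_c(x)\|,\qquad c\|a\|\le2\kappa(x)\|W_c(x)\|, \tag{8}$$

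$$\|W_c(x)\|\ge\frac c2\min\big\{\|h\|,\sqrt\beta\,v^2\big\}. \tag{9}$$

*In particular, if $W_c(x)=0$, then $(x,\lambda(x))$ is a KKT pair.*

*Proof* Note that $\|a\|^2\le\|N^{-1}\|\,a'Na$. If $x\in X$, then (8) follows from (6), and (9) is trivial.

Let $x\notin X$, and write $\omega=p'N^{-1}p>0$ and $\Phi=\|F\|+\|A\|\|\lambda\|$. By (5), $\langle a,p\rangle\ge v^2$. The Cauchy–Schwarz inequality and the bound $\|h\|\le\|A\|v$ give, respectively,

$$v^4\le\omega\,a'Na,\qquad \|\lambda\|\le v\,\Phi/\|h\|. \tag{10}$$

We distinguish two cases.

1. $\beta\omega\le1/2$. By (10), $\beta v^4\le a'Na/2$ and $c\ge\tau(x)\ge8\beta\omega\|\lambda\|/v$. Hence
$$2\beta c\,v^3\|\lambda\|\le\frac{c^2v^4}{4\omega}\le\frac{c^2}4\,a'Na.$$
Substituting both estimates in (6) yields
$$\|W_c(x)\|^2\ge\|r\|^2+\frac{c^2}4\,a'Na.$$
This proves (8). It also proves (9), because $a'Na\ge2\beta v^4$.

2. $\beta\omega>1/2$. Now $c\ge\tau(x)$ implies $c\|h\|\ge4\Phi$. By (5),
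$$\|W_c(x)-ch\|=\|F+A'(\mu-cp)\|\le\Phi.$$
Therefore
$$\|W_c(x)\|\ge\tfrac34c\|h\|\ge3\Phi\ge\|r\|,$$
which gives (9) and the first part of (8). Finally, (10) shows that $\|\lambda\|\le cv/4$. Using (5) again,
$$c\|a\|\le cv+\|\lambda\|\le\frac54\,cv\le\frac53\,\frac v{\|h\|}\,\|W_c(x)\|.\qquad\square$$

Although the denominator in (7) vanishes on $X$, the threshold is well behaved there.

**Lemma 3.4** *The set $\Omega$ is open, $\tau$ is continuous on $\Omega$, and $\kappa$ is locally bounded on $\Omega$. If $F$ is $C^1$ and $g$ is $C^2$, then $\tau$ is locally Lipschitz and semismooth on $\Omega$.*

*Proof* The first three claims are clear near infeasible points of $\Omega$. Let $\bar x\in\Omega\cap X$. Near $\bar x$ the matrix $N^{-1}$ exists and is bounded. Since $D_{ii}\le\beta v^2$ whenever $p_i\ne0$,

$$v^2/\|N^{-1}\|\le p'Np\le\|h\|^2+\beta v^4.$$

Hence $\|h\|\ge\epsilon v$ near $\bar x$, for some $\epsilon>0$. So a neighborhood of $\bar x$ lies in $\Omega$, and on it $\kappa$ is bounded and $\tau=O(v)$.

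For the last claim we use two known facts. First, $C^1$ maps, finite convex functions, and compositions of semismooth maps are semismooth [9, Sect. 7.4]. Second, locally Lipschitz semialgebraic functions are semismooth [3].

As $v^2$ is $C^1$, so are $N^{-1}$ and $\lambda$. Thus $p$ and $\|F\|+\|A\|\|\lambda\|$ are semismooth, and so is $\tau$ on $\Omega\setminus X$. Near $\bar x\in\Omega\cap X$, the vector $p$ is supported on $\mathcal A=\{i\mid g_i(\bar x)=0\}$, and the rows of $A$ indexed by $\mathcal A$ are independent. If $\mathcal A$ is empty, then $\tau=0$ near $\bar x$. Otherwise, the quotient in the formula for $\tau$, extended by zero to $X$, equals $q((N^{-1})_{\mathcal A\mathcal A},A_{\mathcal A},p_{\mathcal A})$, where

$$q(P,Z,u)=\frac{u'Pu}{\|Z'u\|}\quad(u\ne0),\qquad q(P,Z,0)=0.$$

On the open set where $Z$ has full row rank, $q$ is continuous and semialgebraic. It is smooth for $u\ne0$ and positively homogeneous of degree one in $u$, so its gradient remains locally bounded as $u\to0$. Hence $q$ is locally Lipschitz, and the two facts above complete the proof. □

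The main theorem needs the following condition, which does not involve $F$.

**Assumption 3.5**

(i) *Either $\eta>0$ and LICQ holds on $X$, or LICQ holds on $\mathbb R^n$.*

(ii) *$h(x)\ne0$ for all $x\notin X$.*

Part (ii) is automatic for convex constraints. Indeed, (1) with $u=p$ gives

$$\|h(x)\|\,\|x-y\|\ge v(x)^2\qquad\text{for all } y\in X. \tag{11}$$

In particular, the standing hypotheses of [4, Sect. 3] imply Assumption 3.5.

**Theorem 3.6** *Let Assumption 3.5 hold and let $F$ be continuous. Choose any $c_{\min}>0$ and define*

$$c(x)\stackrel{\rm def}{=}c_{\min}+\tau(x),\qquad W(x)\stackrel{\rm def}{=}W_{c(x)}(x).$$

*Then:*

1. *For every $x\in\mathbb R^n$, $W(x)=0$ if, and only if, $x$ is a KKT point. If the constraints are convex, the zeros of $W$ are exactly the solutions of* (VIP).
2. *The bounds* (8) *and* (9) *hold on $\mathbb R^n$ with $c=c(x)$, and $\kappa$ is locally bounded.*
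3. *$W$ is continuous and agrees with $W_{c_{\min}}$ on $X$. It is semismooth if $F$ is $C^1$ and $g$ is $C^2$.*

*Proof* By Proposition 2.2 and Assumption 3.5, $\Omega=\mathbb R^n$. Proposition 3.3 gives the bounds and shows that every zero is a KKT point. The converse is in Proposition 2.2. For convex constraints with LICQ on $X$, KKT points and solutions coincide. The remaining claims follow from Lemma 3.4 and (4). □

Proposition 3.3 also recovers [4, Theorem 3.5] with an explicit constant. Under Assumption 3.5, all zeros of $W_c$ in a compact set $K$ are KKT points as soon as $c>\max_K\tau$.

**Corollary 3.7** *In Theorem 3.6, suppose that the constraints are convex and $X$ is compact. Then $\|W(x)\|\to\infty$ as $\|x\|\to\infty$.*

*Proof* The function $v$ is convex and nonnegative, with a nonempty compact zero set. Hence there is $\epsilon>0$ such that

$$v(x)\ge\epsilon\|x\|\qquad\text{for all large }\|x\|. \tag{12}$$

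By (11), $\|h(x)\|\to\infty$ as well. Now apply (9). □

We close the section by showing that $\tau$ has the right order of magnitude, and that no constant can replace $c(x)$ in Theorem 3.6.

*Example 3.8* Let $n=m=1$ and $\eta=0$, with the constraint $-x\le0$. If $x<0$ and $F(x)>0$, then $\lambda=F(x)/(1+\zeta^2x^2)$, and $x$ is a spurious zero of $W_c$ for

$$c=c^*(x)=\frac{\zeta^2|x|F(x)}{1+\zeta^2x^2}.$$

Formula (7) gives $\tau(x)=8\big(1+(1+\zeta^2x^2)^{-1}\big)c^*(x)\le16\,c^*(x)$. For $F(x)=1+x^2$, the function $c^*$ takes every positive value, so $W_c$ has a spurious zero for every $c>0$.

## 4 Constant penalty parameters for convex constraints

We now ask when a constant $c$ is enough. Any $\eta\ge0$ is allowed, so the results cover the penalty of [4] without modification. Let $S$ be the solution set of (VIP), and put

$$\theta\stackrel{\rm def}{=}\frac{\sqrt m}{2\zeta}.$$

**Assumption 4.1** *The constraints are convex, $S$ is nonempty, and LICQ holds at every point of $S$.*

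The matrix $N$ may now be singular outside $S$. The arguments below hold for any choice of $\lambda(x)$ in (2).

**Lemma 4.2** *For all $x$ we have $\|G\lambda\|\le\|F(x)\|/(2\zeta)$. If the constraints are convex and $W_c(x)=0$, then*

$$\langle F(x),x-y\rangle+c\,v(x)^2\le\theta\|F(x)\|\qquad\text{for all } y\in X. \tag{13}$$

*Proof* By (3),

$$\zeta^2\|G\lambda\|^2\le\lambda'D\lambda=-\langle A'\lambda,r\rangle=\langle F-r,r\rangle\le\|F\|^2/4.$$

Together with (5), this gives

$$\langle\mu,g\rangle\ge c\langle p,g\rangle-\sum_{i=1}^m|\lambda_ig_i|\ge cv^2-\theta\|F\|.$$

At a zero of $W_c$ we have $F=-A'\mu$, so (13) follows from (1) with $u=\mu$. □

The next result weakens the constraint qualification in [4, Theorem 3.5] from LICQ on $\mathbb R^n$ to LICQ on $S$, for solvable problems.

**Proposition 4.3** *Let Assumption 4.1 hold. If $\{x^k\}$ is bounded, $c_k\to\infty$ and $W_{c_k}(x^k)=0$, then $x^k\in S$ for all large $k$.*

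*Proof* Otherwise, after passing to a subsequence, $x^k\notin S$ and $x^k\to\bar x$. By (13), $v(x^k)\to0$, so $\bar x\in X$. Let $\mu^k=[\lambda(x^k)+c_kg(x^k)]$, so that

$$F(x^k)+Jg(x^k)'\mu^k=0. \tag{14}$$

If $g_i(\bar x)<0$, then $\lambda_i(x^k)$ is bounded by Lemma 4.2. Hence $\mu^k_i=0$ for large $k$.

Suppose that $\{\mu^k\}$ is unbounded. Dividing (14) by $\|\mu^k\|$ along a suitable subsequence, we find a unit vector $u=[u]$ with $Jg(\bar x)'u=0$ and $\langle u,g(\bar x)\rangle=0$. The convex function $\langle u,g(\cdot)\rangle$ then has minimum value zero.

Take $x^*\in S$. Every term $u_ig_i(x^*)$ is nonpositive, so all these terms vanish and $x^*$ is also a minimizer. Thus $Jg(x^*)'u=0$, with $u$ supported on the constraints active at $x^*$. This contradicts LICQ.

Hence $\{\mu^k\}$ is bounded, and a limit in (14) shows that $\bar x$ is a KKT point. So $\bar x\in S$, LICQ holds at $\bar x$, and $\bar x\in\Omega$. By Lemma 3.4, $x^k\in\Omega$ and $\tau(x^k)\le c_k$ for large $k$. Proposition 3.3 now gives $x^k\in S$, a contradiction. □

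It remains to prevent the zeros from escaping to infinity. Monotonicity always refers to the whole space: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.

**Theorem 4.4** *Let Assumption 4.1 hold. In each of the following cases there is $\bar c$ such that, for all $c>\bar c$, the set of zeros of $W_c$ in $\mathbb R^n$ is exactly $S$.*

(a) *$F$ is monotone, and* (VIP) *with $F-q$ in place of $F$ is solvable for every $q\in\mathbb R^n$. This includes every monotone $F$ when $X$ is compact, and every strongly monotone $F$.*

(b) *$F$ is monotone, $S$ is bounded, and $\zeta\ge\bar\zeta$, where $\bar\zeta$ depends only on $F$, $X$ and $m$.*

(c) *$X$ is compact and $\|F(x)\|=O(\|x\|)$ as $\|x\|\to\infty$.*

(d) *$X$ contains a closed ball with center $y^0$ and radius $\theta$, and $\langle F(x),x-y^0\rangle>0$ for all large $\|x\|$.*

*Proof* The two instances in (a) follow from the standard existence theorems [9, Corollary 2.2.5 and Theorem 2.3.3].

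Every point of $S$ is a zero by Proposition 2.2. If the conclusion fails, there are $c_k\to\infty$ and $x^k\notin S$ with $W_{c_k}(x^k)=0$. By Proposition 4.3, $\|x^k\|\to\infty$. We may assume that $x^k/\|x^k\|\to d$.

Suppose first that $F$ is monotone. Fix $y^0\in X$ and let

$$R=1+\max\{1,\theta\},\qquad L=\max\{\|F(z)\|\mid\|z-y^0\|\le R\}.$$

Choose $z^k$ in this ball with $\langle F(x^k),z^k-y^0\rangle=R\|F(x^k)\|$. Then

$$\begin{aligned}\langle F(x^k),x^k-y^0\rangle-R\|F(x^k)\|&=\langle F(x^k),x^k-z^k\rangle\\&\ge\langle F(z^k),x^k-z^k\rangle\ge-L\big(\|x^k-y^0\|+R\big).\end{aligned}$$

Combining this with (13) and $R-\theta\ge1$, we get

$$\|F(x^k)\|+c_kv(x^k)^2\le L\big(\|x^k-y^0\|+R\big). \tag{15}$$

In particular, $v(x^k)/\|x^k\|\to0$. For $y\in X$, $t>0$ and large $k$, convexity gives

$$v\Big(y+t\,\frac{x^k-y}{\|x^k\|}\Big)\le t\,\frac{v(x^k)}{\|x^k\|}\to0.$$

Thus $y+td\in X$, and $d$ is a recession direction of $X$. Next, monotonicity and (13) give $\langle F(y),x^k-y\rangle\le\theta\|F(x^k)\|$ for $y\in X$. Dividing by $\|x^k\|$ and using (15), we conclude that

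$$\varphi(d)\stackrel{\rm def}{=}\sup_{y\in X}\langle F(y),d\rangle\le\theta L. \tag{16}$$

In case (a), let $y$ solve the problem with $q=(\theta L+1)d$. Since $y+d\in X$, we have $\langle F(y),d\rangle\ge\theta L+1$. This contradicts (16).

In case (b), we claim that $\varphi(e)>0$ for every unit recession direction $e$ of $X$. Otherwise, for $x^*\in S$, $t\ge0$ and $y\in X$,

$$\langle F(y),y-(x^*+te)\rangle\ge\langle F(x^*),y-x^*\rangle-t\langle F(y),e\rangle\ge0.$$

Letting $y$ tend to $x^*+te$ along segments in $X$, as in Minty's lemma, shows that $x^*+te\in S$. This is impossible for all $t\geq 0$ because $S$ is bounded, and the claim follows.

The function $\varphi$ is lower semicontinuous, and the unit recession directions form a compact set. So there is $\gamma>0$, depending only on $F$ and $X$, with $\varphi\ge\gamma$ on that set. When $\theta\le1$ we have $R=2$, and $L$ does not depend on $\zeta$. Choose $\bar\zeta$ so that $\theta\le1$ and $\theta L<\gamma$ for all $\zeta\ge\bar\zeta$. Then (16) is again contradicted.

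In case (c), fix $y\in X$. By (12) and (13),

$$c_k\epsilon^2\|x^k\|^2\le\big(\theta+\|x^k-y\|\big)\|F(x^k)\|=O(\|x^k\|^2),$$

which contradicts $c_k\to\infty$.

In case (d), choose $y$ in the given ball with $\langle F(x^k),y-y^0\rangle=-\theta\|F(x^k)\|$. Then (13) gives $\langle F(x^k),x^k-y^0\rangle\le0$, which is false for large $k$. □

One might expect monotonicity and solvability to be enough, as they are for complementarity problems. The next result shows that they are not. It also shows that neither the boundedness of $S$ nor the restriction on $\zeta$ can be removed from case (b).

**Proposition 4.5** *Let $\eta=0$ and $X=\{x\in\mathbb R^3\mid 4x_1\le0,\ 5x_1+2x_2\le0\}$, so that LICQ holds everywhere.*

1. *There is a linear monotone $F$, with $\langle F(x),x\rangle\equiv0$ and $0\in S$, such that $W_c$ has an infeasible zero for all $\zeta>0$ and all $c>0$.*
2. *For each $\zeta>0$ there is an affine monotone $F$ such that* (VIP) *has a unique solution and $W_c$ has an infeasible zero for all $c>0$.*

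*Proof* Write $x=(u,z)\in\mathbb R^2\times\mathbb R$, and let $u^*=(1/2,-7/4)$. For $t>0$, the point $x=(tu^*,z)$ has $g(x)=t(2,-1)$ and is infeasible. At this point,

$$AA'=\begin{pmatrix}16&20\\20&29\end{pmatrix},\qquad \hat\mu\stackrel{\rm def}{=}g+D^{-1}AA'g=t\Big((2,-1)+\frac{(3,11)}{\zeta^2t^2}\Big).$$

Suppose that $\hat\mu\ge0$ and $F(x)=-cA'\hat\mu$. Since $N(\hat\mu-g)=AA'\hat\mu$, equation (3) gives $\lambda=c(\hat\mu-g)$. Hence $\mu=c\hat\mu$ and $W_c(x)=0$.

For the first claim take $t=1/\zeta$. Then $\hat\mu=t(5,10)$ and $A'\hat\mu=t(w,0)$, where $w=(70,20)$ is orthogonal to $u^*$. The skew-symmetric map

$$F(u,z)=(-zw,\ \langle w,u\rangle)$$

satisfies $F(tu^*,ct)=-cA'\hat\mu$, as required.

For the second claim take $t=1/(2\zeta)$. Then $\hat\mu=t(14,43)$ and $A'\hat\mu=t(w,0)$, where now $w=(271,86)$ and $\langle w,u^*\rangle=-15$. The monotone map

$$F(u,z)=(u-tu^*-zw,\ \langle w,u-tu^*\rangle)$$

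again satisfies $F(tu^*,ct)=-cA'\hat\mu$.

For this map, (VIP) is the optimality system for projecting $tu^*$ onto

$$\{u\mid 4u_1\le0,\ 5u_1+2u_2\le0,\ \langle w,u\rangle=-15t\},$$

with $-z$ as the multiplier of the equality. This polyhedron contains $(0,-15t/86)$, so the projection exists and is unique. The projection is nonzero, so at most one inequality is active there. Since $w$ is parallel to neither $(4,0)$ nor $(5,2)$, the multiplier is unique too. □

Complementarity problems therefore owe their better behavior to the structure of their constraints, and Theorem 4.4 does not contain [4, Theorem 4.1]. For completeness, we record explicit thresholds for that theorem. They rest on the description of the zeros given in its proof.

**Proposition 4.6** *Let $g(x)=-x$, $\mathcal E=\emptyset$ and $\eta=0$. Every zero of $W_c$ solves* (VIP) *in either of the following cases:*

1. *$F$ is monotone, $\bar x\in S$ and $c>\zeta\|F(\bar x)\|_\infty/2$. This bound is sharp.*
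2. *$\langle F(x),x\rangle\ge-M$ on $\mathbb R^n$ and $c>\zeta^2M$.*

*Proof* Here

$$W_c(x)_i=\min\Big\{\frac{\zeta^2x_i^2}{1+\zeta^2x_i^2}F_i(x)+cx_i,\ F_i(x)\Big\}.$$

So, at a zero, each index satisfies either $x_i\ge0$, $F_i(x)\ge0$ and $x_iF_i(x)=0$, or

$$x_i<0,\qquad F_i(x)=c\Big(|x_i|+\frac1{\zeta^2|x_i|}\Big)\ge\frac{2c}\zeta.$$

Suppose that an index of the second kind exists. In case 1, the product $(F_i(x)-F_i(\bar x))(x_i-\bar x_i)$ is nonpositive for indices of the first kind and negative for those of the second. This contradicts monotonicity. In case 2, we get $\langle F(x),x\rangle<-c/\zeta^2<-M$, also a contradiction.

For sharpness, take $n=1$ and $F\equiv b>0$. Then $x=-1/\zeta$ is a zero for $c=\zeta b/2$. □

## 5 A Newton method for the globally exact penalty

We return to the map $W$ of Theorem 3.6, and assume that $F$ is $C^1$ and $g$ is $C^2$. A Newton method for $W$ does not have to differentiate $\tau$, because the parameter can be frozen during each step. For $T\subset\{1,\dots,m\}$, define

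$$W_c^T(x)\stackrel{\rm def}{=}F(x)+\sum_{i\in T}\big(\lambda_i(x)+cg_i(x)\big)\nabla g_i(x).$$

This map is $C^1$ on $\Omega$. Let $H_c^T(x)$ be its Jacobian with respect to $x$.

**Newton method with explicit penalty parameter (NEPP)** *Choose $c_{\min}>0$ and $x^0$. For $k=0,1,\dots$:*

1. *Compute $\lambda(x^k)$ and $c_k=c_{\min}+\tau(x^k)$. Stop if $W_{c_k}(x^k)=0$.*
2. *Set $T_k=\mathcal E\cup\{i\in\mathcal I\mid\lambda_i(x^k)+c_kg_i(x^k)>0\}$.*
3. *Solve $H_{c_k}^{T_k}(x^k)\,d^k=-W_{c_k}(x^k)$ and set $x^{k+1}=x^k+d^k$.*

Let $(\bar x,\bar\lambda)$ be a KKT pair, and put $M=JF(\bar x)+\sum_i\bar\lambda_i\nabla^2g_i(\bar x)$. Call $T$ *admissible* if

$$\mathcal E\cup\{i\in\mathcal I\mid\bar\lambda_i>0\}\subset T\subset\{i\mid g_i(\bar x)=0\}.$$

We call $\bar x$ *regular* if LICQ holds there and

$$\begin{pmatrix}M&A_T'\\A_T&0\end{pmatrix}$$

is nonsingular for every admissible $T$, where $A_T$ consists of the rows of $Jg(\bar x)$ indexed by $T$. For complementarity problems this is the b-regularity used in [4, Proposition 5.1]. The next result is the counterpart of that proposition for general constraints; see [2] for related results in nonlinear programming.

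**Proposition 5.1** *If $\bar x$ is regular, then $W_c^T(\bar x)=0$ and $H_c^T(\bar x)$ is nonsingular for every admissible $T$ and every $c>0$.*

*Proof* Write $W_c^T=r+A's$, where $s_i=cg_i$ for $i\in T$ and $s_i=-\lambda_i$ otherwise. Both $r$ and $s$ vanish at $\bar x$, which proves the first claim.

Let $\ell$, $\rho$ and $b$ be the derivatives of $\lambda$, $r$ and $s$ at $\bar x$ in a direction $d$. Then

$$\rho=Md+A'\ell,\qquad b_T=cA_Td,\qquad b_i=-\ell_i\ \ (i\notin T),\qquad H_c^T(\bar x)d=\rho+A'b.$$

Differentiate $Ar=-D\lambda$. Since $r$, $G\lambda$ and $\nabla(v^2)$ vanish at $\bar x$, the result is $A\rho=-D\ell$. Also, $D_{ii}=0$ for $i\in T$. Therefore

$$\|H_c^T(\bar x)d\|^2=\|\rho\|^2+\|A'b\|^2+2\sum_{i\notin T}D_{ii}\ell_i^2.$$

If this is zero, then $\rho=0$, $A'b=0$, and $b_i=0$ for every inactive constraint. LICQ gives $b=0$. Hence $A_Td=0$ and $Md+A_T'\ell_T=0$, and regularity forces $d=0$. □

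**Theorem 5.2** *Let $F$ be $C^1$, let $g$ be $C^2$, and let $\bar x$ be a regular KKT point. For every $c_{\min}>0$ and every $x^0$ close enough to $\bar x$, NEPP is well defined and either stops at $\bar x$ or converges to it Q-superlinearly. The rate is Q-quadratic if $JF$ and the Hessians $\nabla^2g_i$ are locally Lipschitz.*

*Proof* By Lemma 3.4, points $x$ near $\bar x$ lie in $\Omega$, and $c(x)\to c_{\min}$ as $x\to\bar x$. Hence the set $T$ chosen in Step 2 is admissible for such $x$. With $c=c(x)$, we have $W_c(x)=W_c^T(x)$.

There are finitely many admissible sets, and $H_c^T(x)$ is continuous in $(x,c)$. By Proposition 5.1, the matrices in Step 3 thus have uniformly bounded inverses near $\bar x$. Since $W_c^T(\bar x)=0$, the Newton point $x^+=x-H_c^T(x)^{-1}W_c(x)$ satisfies

$$x^+-\bar x=H_c^T(x)^{-1}\int_0^1\Big(H_c^T(x)-H_c^T\big(\bar x+t(x-\bar x)\big)\Big)(x-\bar x)\,dt.$$

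The right-hand side is $o(\|x-\bar x\|)$. Under the additional hypothesis, $\nabla(v^2)=2h$ and the Jacobian of $\lambda$ are locally Lipschitz. Then so is $H_c^T$, uniformly for bounded $c$, and the right-hand side is $O(\|x-\bar x\|^2)$.

The convergence claims follow by induction. If the method stops at a point $x$ near $\bar x$, then $x^+=x$, and the same estimate gives $x=\bar x$. □

Theorem 5.2 is a local result, and we make no claim about convergence from remote starting points. The stopping test, however, is valid everywhere under Assumption 3.5: by Theorem 3.6, every zero of $W$ is a KKT point, and (8) bounds the KKT residual at every other point.
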